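# How Much Shaping Is Needed? Asymptotically Optimal Curricula for the Compositional RL Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaping teaches the parts of a task before the whole. Lee, Sarao Mannelli and Saxe (2024) modelled it with a policy gradient student that combines $K$ primitives and is rewarded only after $T$ correct choices. They gave approximate learning times for two protocols. We study the best time achievable by any adaptive curriculum in their spherical model. Throughout, learning rates are fixed, context vectors are nonnegative, and the input dimension tends to infinity before $T$ does.

In units of the time needed for one primitive, their pre-training protocol costs $K$. We prove that the optimum is $1$ when $K$ is fixed and the initial and target contexts are fixed and not orthogonal. For growing $K$, under two regularity conditions on the contexts, we give a formula for the optimum over curricula made of primitives and the target task. It is correct up to a constant factor, and asymptotically exact whenever it diverges. For uniform contexts it has four regimes, and it limits the speed-up to order $T^2/\log^2T$. When intermediate compositions are also allowed, we find the asymptotically exact optimum for all $K\le(2-\varepsilon)^T$. It is bounded independently of $K$, so for uniform contexts the speed-up can be exponential in $T$.

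## 1. Introduction

A trainer who shapes an animal must decide which components of a task to teach, for how long, and when to present the full task. Lee et al. (2024) introduced a solvable model in which these decisions can be studied. Their student has $K$ perceptrons, the *primitives*, whose outputs are mixed by a learned *context* vector. The context starts at $V^0$, and the target task has context $V^*$. Reward requires $T$ correct choices in a row.

They compared *primitives pre-training*, which teaches every primitive before the target, with *vanilla training*, which presents only the target. Their central estimates, obtained by approximating the order parameter equations, are

$$
\tau_{\rm curriculum}\approx K2^{T-2}+\tilde P_0^{\,2-T},\qquad
\tau^{(K=2)}_{\rm vanilla}\approx\frac{2^{T-2}}{\eta_w(T-2)}\,\frac1{(V_1^0V_1^*)^2+(V_2^0V_2^*)^2},
$$

up to prefactors. Here $\eta_w$ is a learning rate and $\tilde P_0$ is the accuracy on the target after pre-training.

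These estimates leave open whether either protocol is close to optimal. We answer this by proving lower bounds for all adaptive curricula and constructing curricula that match them. The student and its learning rule are unchanged, and every task has the same episode length $T$.

### Main contributions

All results hold for fixed learning rates and nonnegative contexts, as the input dimension and then $T$ tend to infinity. Let $\tau_1$ be the asymptotic time to learn one primitive.

- **One primitive is enough for fixed $K$.** For fixed contexts with $V^0\cdot V^*>0$, the optimal time is $(1+o(1))\tau_1$. This is $K$ times shorter than primitives pre-training.
- **A formula for growing $K$.** Under two regularity conditions, a minimum over subsets of primitives gives the optimal time among curricula made of primitives and the target. It holds up to a constant factor, and with the exact constant when it diverges (Theorem 3, Corollary 4).
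- **An exponential gain from intermediate tasks.** If other compositions may be presented, we determine the optimal time for all $K\le(2-\varepsilon)^T$, with no regularity condition. It is $O(\tau_1)$, whereas for uniform contexts both earlier protocols take about $K\tau_1$ (Theorem 5).
- **Rigorous baselines.** We prove the vanilla estimate above and extend it from $K=2$ to $K=o(T^2/\log^2T)$, for contexts with entries of comparable size (Theorem 2).

### Related Work

The **RL perceptron** is due to Patel et al. (2023), who also derived schedules for its learning rate and episode length. The compositional model and the Gaussian averages behind its equations are due to Lee et al. (2024). They observed that knowing one primitive speeds up the others, and our curricula exploit this effect. Patel et al. (2026) integrate the compositional equations numerically to study how prior skill affects learning. We know of no earlier optimality result for curricula in this model.

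**Optimal control of learning** has been applied to order parameter equations by Mori et al. (2024) and Mignacco and Mori (2025). Closest in aim to our work, Chen et al. (2026) find the optimal time over adaptive task allocations, up to constants, for population gradient flow in a softmax selector model. Their lower bound tracks the largest competence, as does our elementary Theorem 2(a). In our model the primitives combine additively and their weighting is itself learned, so Theorems 3 and 5 need different arguments. The passage from online updates to differential equations uses standard methods (Goldt et al., 2019; Ben Arous et al., 2022).

**Provable gains from curricula** are known in other RL models, including sequences of nearby tasks (Li et al., 2023) and semiautomaton simulation (Rajaraman et al., 2026). Moving gradually from a learned task to a new one, as in Theorem 5, is the classical technique of *fading* (Terrace, 1963).

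## 2. Compositional Tasks and Curricula

We use the spherical model of Lee et al. (2024). For $k=1,\dots,K$, the teacher $W_k^*$ and the student $W_k$ are vectors in $\mathbb R^N$ of norm $\sqrt N$. Each $W_k$ is initially uniform on the sphere and independent of the teacher. A *context* is a unit vector in $\mathbb R^K$ with nonnegative entries. The student has one mixing vector $V$, initialised at a context $V^0$. The *uniform* context has all entries equal to $K^{-1/2}$.

**Compositional tasks.** An episode with teacher context $U$ draws independent inputs $x_{k,i}\sim\mathcal N(0,\mathbb I_N)$ for $i=1,\dots,T$. Put $\nu_{k,i}=W_k^*\cdot x_{k,i}/\sqrt N$ and $\omega_{k,i}=W_k\cdot x_{k,i}/\sqrt N$. The correct choice and the student's choice are

$$y_i^*=\operatorname{sign}\sum_kU_k\nu_{k,i},\qquad y_i=\operatorname{sign}\sum_kV_k\omega_{k,i}.$$

Let $I$ indicate that all $T$ choices are correct. The updates are

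$$
\Delta W_k=\frac{\eta_wIV_k}{T\sqrt N}\sum_iy_ix_{k,i},\qquad
\Delta V_k=\frac{\eta_vI}{TN}\sum_iy_i\omega_{k,i},\tag{1}
$$

after which $W_k$ and $V$ are rescaled to their original norms. The *target task* has $U=V^*$.

**Primitives.** An episode of primitive $k$ uses $y_i^*=\operatorname{sign}\nu_{k,i}$ and $y_i=\operatorname{sign}\omega_{k,i}$. Only $W_k$ is updated, by (1) with $V_k$ replaced by $1$.

**Curricula.** A curriculum selects the task of each episode before its inputs are drawn. It may use the whole past, including the teacher and student weights. It is *basic* if it presents only primitives and the target. Both protocols of Lee et al. are basic.

Let $R_k=W_k\cdot W_k^*/N$ and $\tilde R=\sum_kV_k^*V_kR_k$. The accuracy of one choice on the target is $P(\tilde R)$, where $P(r)=1-\arccos(r)/\pi$. Fix $\rho_*\in(0,1)$. The *learning time* of a curriculum is the infimum of those $z$ for which $\tilde R$ reaches $\rho_*$ within $zN$ episodes, with probability tending to one as $N\to\infty$. We write $\tau_{\rm basic}$ and $\tau_{\rm all}$ for its infimum over basic curricula and over all curricula.

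Asymptotic notation refers to $T\to\infty$, and $f\sim g$ means $f/g\to1$. The number $K$ and the contexts may depend on $T$. The rates $\eta_w,\eta_v>0$, the threshold $\rho_*$, and constants in assumptions are fixed.

## 3. Learning Dynamics under a General Curriculum

Define

$$
\beta=\frac{2(T-1)}\pi,\qquad\mu=\frac{\log T}\beta,\qquad\lambda=\frac{\eta_v}{\eta_w},\qquad
\tau_1=\frac{\sqrt{2\pi}\,2^{T-1}}{\eta_w\beta},
$$

$$
h(r)=(2P(r))^{T-1},\qquad\gamma(r)=\frac{\sqrt{2\pi}\,\eta_wP(r)}{2T}.
$$

We measure time by $t=z/\tau_1$. Training on primitive $k$ gives

$$\beta\dot R_k=h(R_k)\big(1-R_k^2-\gamma(R_k)R_k\big).\tag{2}$$

Training on context $U$, whose *overlap* is $\rho=\sum_kU_kV_kR_k$, gives

$$
\beta\dot R_k=h(\rho)\big(U_kV_k(1-R_k^2)-\gamma(\rho)V_k^2R_k\big),\qquad
\beta\dot V_k=\lambda h(\rho)\,(U_kR_k-\rho V_k).\tag{3}
$$

A *mixed control* assigns to each time a probability distribution over tasks, and averages these vector fields accordingly. Solutions start from $R=0$ and $V=V^0$.

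**Proposition 1.** *Fix $K$ and $T$.*

*(a) Suppose no solution under a mixed control on a closed family of tasks reaches $\tilde R\ge\rho_*$ by time $t$. Then for every curriculum on that family, the probability of doing so within $t\tau_1N$ episodes tends to zero.*

*(b) For a fixed finite schedule of single-task blocks, $(R,V)$ converges in probability to the corresponding solution, uniformly on bounded time intervals.*

To *master* a primitive is to train it for the time that (2) needs to bring $R_k$ from $0$ to $1-T^{-1/2}$. In primitives pre-training, all $K$ primitives are mastered and the target is then presented.

**Theorem 2 (baselines).**

*(a) For any $K$ and any contexts, $\tau_{\rm all}\ge(1-o(1))\tau_1$.*

*For (b) and (c), suppose all entries of $V^0$ and $V^*$ lie in $[1/(C\sqrt K),\,C/\sqrt K]$.*

*(b) Primitives pre-training spends $(1+o(1))K\tau_1$ on the primitives and then needs $o(\tau_1)$ on the target. Vanilla training needs at least $(1-o(1))K\tau_1/C^2$.*

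*(c) If $K=o(T^2/\log^2T)$, or if both contexts are uniform, then*

$$\tau_{\rm vanilla}\sim\frac{\tau_1}{\sum_k(V_k^0V_k^*)^2}.$$

For fixed $K$ and fixed positive contexts, the ratio of the lengths of the two protocols therefore tends to the constant $1/(K\sum_k(V_k^0V_k^*)^2)$. Proposition 1 is proved in Appendix A, and the theorems in Appendices B–D.

## 4. Optimal Curricula

### 4.1 Shaping with Primitives

For a set $S$ of primitives, put

$$A(S)=\sum_{k\in S}V_k^0V_k^*,\qquad B(S)=\sum_{k\in S}(V_k^*)^2.$$

Let $m(q)$ be the smallest size of a set with $B(S)\ge q^2$. We use two conditions, with constants $C\ge1$ and $q_*\in(\rho_*,1)$:

- **(A1)** $V_k^0\le C(V_k^*+K^{-1/2})$ for all $k$.
- **(A2)** $m(q')\le C(q'/q)^C\,m(q)$ for all $0<q\le q'\le q_*$.

The first excludes a strong initial bias towards an irrelevant primitive. The second excludes abrupt drops in the sorted target weights. Both hold for all contexts when $K$ is bounded. They also hold when all entries are $O(K^{-1/2})$, and when $V^0$ is uniform and $V_k^*\propto k^{-a}$ with fixed $0\le a<1/2$.

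**Theorem 3 (optimal basic curriculum).** *Assume (A1) and (A2), and let*

$$
\Lambda=\min\left\{|S|+\frac{e^{-\beta A(S)}}{\lambda B(S)}\ :\ B(S)\ge4\mu^2\right\}.\tag{4}
$$

*Then $\tau_{\rm basic}=\Theta(\Lambda\tau_1)$. Moreover:*

*(a) If $\Lambda\to\infty$, then $\tau_{\rm basic}\sim\Lambda\tau_1$.*

*(b) If $\max_kV_k^0V_k^*\ge3\mu$, then $\Lambda\to1$ and $\tau_{\rm basic}\sim\tau_1$. This covers every fixed $K$ and fixed pair of contexts with $V^0\cdot V^*>0$.*

The matching curriculum masters a subset of the primitives, presents others very briefly, and then trains on the target.

The three parts of (4) correspond to three obstacles. Mastering $S$ costs $|S|$. The overlap then starts near $A(S)$ and rises as the context turns towards $S$, which costs the second term. It next stalls near $\sqrt{B(S)}$ while further primitives are learned. The constraint marks the height at which this second plateau becomes short.

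**Corollary 4.** *If $V^0$ and $V^*$ are uniform, then $\tau_{\rm vanilla}\sim K\tau_1$ and*

$$
\frac{\tau_{\rm basic}}{\tau_1}\sim
\begin{cases}
1,&K=o(T/\log T),\\[3pt]
\dfrac{(2-\alpha)\pi}{2}\,\dfrac{K\log T}{T},&K=T^{\alpha+o(1)},\ 1<\alpha<2,\\[8pt]
2\sqrt{K\eta_w/\eta_v},&T^2\ll K\ll T^4/\log^4T,\\[3pt]
\pi^2\,\dfrac{K\log^2T}{T^2},&K\gg T^4/\log^4T.
\end{cases}
$$

*For every $K$, the speed-up $\tau_{\rm vanilla}/\tau_{\rm basic}$ is $O(T^2/\log^2T)$.*

### 4.2 Shaping with Intermediate Compositions

The polynomial limit in Corollary 4 disappears when the trainer can present other contexts. Write $V_S$ for the restriction of a vector $V$ to $S$.

**Theorem 5 (optimal general curriculum).** *Fix $\varepsilon\in(0,1)$. For all $K\le(2-\varepsilon)^T$ and all contexts $V^0,V^*$,*

$$
\tau_{\rm all}\sim\Gamma\tau_1,\qquad
\Gamma=\min_{S\ne\emptyset}\left\{|S|+\frac{\eta_w}{\eta_v}\,e^{-\beta\|V_S^0\|}\right\}\le1+\frac{\eta_w}{\eta_v}.
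$$

The optimum does not depend on the target. The curriculum masters a bounded number of primitives, teaches a composition of those alone, and then moves the teacher context to $V^*$ in a bounded number of steps.

For uniform contexts with $T^2\ll K\le(2-\varepsilon)^T$, we obtain

$$\frac{\tau_{\rm vanilla}}{\tau_{\rm all}}\sim\frac{K}{1+\eta_w/\eta_v}.$$

This can be of order $(2-\varepsilon)^T$. The base $2$ is best possible: for uniform contexts and any $K$, the speed-up is $O(2^T/T)$ (Appendix D.3).

## 5. How much shaping is needed?

In this model, reward becomes exponentially more frequent as the overlap grows. An overlap of a few times $(\log T)/T$ is therefore valuable, even though the accuracy is still close to chance. Under (A1) and (A2), a trainer with only primitives and the target need only teach enough primitives to bring such an overlap within quick reach. For a fixed number of components and non-orthogonal contexts, one suffices.

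With many equally important components, each contributes little to the target, and many must be taught. Intermediate compositions avoid this cost. They let the student first earn frequent reward from what it already knows, and keep its accuracy high while the other components are introduced.

## 6. Discussion

Our lower bounds apply to every curriculum for the learning rule (1) with fixed rates. They do not constrain other learning algorithms. The limit $N\to\infty$ is taken first, and we give no explicit bounds at finite $N$ or at the small values of $T$ simulated by Lee et al. The matching curricula use the contexts $V^0$ and $V^*$, but need no observation of the student's weights.

When $\Lambda$ stays bounded and Theorem 3(b) does not apply, we determine $\tau_{\rm basic}$ only up to a constant. The exact constant there remains open, as do signed contexts, correlated primitives and injected gradient noise.

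## References

- Ben Arous, G., Gheissari, R., and Jagannath, A. (2022). High-dimensional limit theorems for SGD: effective dynamics and critical scaling. NeurIPS.
- Chen, G., Yu, Z., Li, B., Wang, H., Tian, S., Xie, Y., Yuan, P., and Meng, X. (2026). The matched-outcome paradox: minimax topologies for credit assignment in verifiable RL. arXiv:2612.28033.
- Goldt, S., Advani, M., Saxe, A., Krzakala, F., and Zdeborová, L. (2019). Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. NeurIPS.
- Lee, J. H., Sarao Mannelli, S., and Saxe, A. (2024). Why do animals need shaping? A theory of task composition and curriculum learning. ICML. arXiv:2402.18361.
- Li, Q., Zhai, Y., Ma, Y., and Levine, S. (2023). Understanding the complexity gains of single-task RL with a curriculum. arXiv:2212.12809.
- Mignacco, F. and Mori, F. (2025). A statistical physics framework for optimal learning. arXiv:2507.07907.
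- Mori, F., Sarao Mannelli, S., and Mignacco, F. (2024). Optimal protocols for continual learning via statistical physics and control theory. arXiv:2409.18061.
- Patel, N., Lee, S., Sarao Mannelli, S., Goldt, S., and Saxe, A. (2023). The RL perceptron: generalisation dynamics of policy learning in high dimensions. arXiv:2306.10404.
- Patel, N., Lee, J. H., Confavreux, B., and Saxe, A. (2026). An analytical model of compute-limited multistage training pipelines. arXiv:2611.13276.
- Rajaraman, N., Huang, A., Dudík, M., Schapire, R., Foster, D., and Krishnamurthy, A. (2026). Learning to reason with curriculum II: compositional generalization. arXiv:2606.27721.
- Terrace, H. S. (1963). Errorless transfer of a discrimination across two continua. *Journal of the Experimental Analysis of Behavior* 6.

## Appendix A. Derivation of the Controlled ODEs

**Drift.** Fix $K$ and $T$, and consider a compositional episode. A bar denotes the signed average, as in $\bar\nu_k=T^{-1}\sum_iy_i\nu_{k,i}$. After rescaling, the new value of $R_k$ is

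$$
\frac{R_k+\eta_wIV_k\bar\nu_k/N}{\big(1+2\eta_wIV_k\bar\omega_k/N+\eta_w^2IV_k^2\|\bar x_k\|^2/N^2\big)^{1/2}}.
$$

The Gram matrix of the $T$ inputs concentrates, so $\|\bar x_k\|^2/N=1/T+O(N^{-1/2})$ in every $L^p$, whatever the signs $y_i$. Taylor expansion gives

$$
N\Delta R_k=\eta_wIV_k(\bar\nu_k-R_k\bar\omega_k)-\frac{\eta_w^2}{2T}IV_k^2R_k,\qquad
N\Delta V_k=\eta_vI\big(\bar\omega_k-V_k\,(V\cdot\bar\omega)\big),
$$

with $L^2$ errors $O(N^{-1/2})$, uniformly in the state and the task. The event that a normalising factor is far from $1$ has probability smaller than any power of $N$, and it is harmless because $R$ and $V$ are bounded.

For the means we follow Lee et al. (2024). Each choice is correct with probability $P(\rho)$, and $y_i\mathbf 1\{y_i=y_i^*\}=(y_i+y_i^*)/2$. Also $\mathbb E[g\operatorname{sign}g']=\sqrt{2/\pi}\operatorname{Cov}(g,g')$ for jointly Gaussian standard variables. Hence

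$$
\mathbb E[I\bar\nu_k]=\frac{P(\rho)^{T-1}}{\sqrt{2\pi}}(U_k+V_kR_k),\qquad
\mathbb E[I\bar\omega_k]=\frac{P(\rho)^{T-1}}{\sqrt{2\pi}}(V_k+U_kR_k).
$$

Substitution gives (3), and the case $K=1$ gives (2). Our $\eta_w^2$ term agrees with the single-primitive equation in their Appendix C.1. It differs from the term printed in their Appendix B, which appears to be a misprint.

**Invariant region.** Along any solution under a mixed control, $(R_k,V_k)$ satisfies a linear system with bounded coefficients, nonnegative off-diagonal entries and a nonnegative source. Thus $R_k,V_k\ge0$. Also $\dot R_k\le c(1-R_k)$ for some $c=c(T)$, so $R_k<1$. The norm $\|V\|=1$ is preserved. By Cauchy–Schwarz, every overlap lies in $[0,\max_kR_k]$.

**Proof of Proposition 1.** The process $(R,V)$ is the sum of its initial value, its accumulated drift, a martingale and the Taylor errors. On bounded time intervals the last two are uniformly $O(N^{-1/2})$ in probability, by Doob's and Markov's inequalities. So is $R$ at time zero. With probability tending to one, all three are at most $N^{-1/4}$.

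Take any sequence of realisations with this property. By Arzelà–Ascoli and weak compactness, along a subsequence the paths converge uniformly and the empirical measures of (time, task) converge weakly. The drift is continuous in the state and the task. The limit is therefore a solution under a mixed control. If all these realisations reach $\rho_*$ by time $t$, so does the limit. This proves (a).

For a fixed schedule the limit is unique, because the drift is locally Lipschitz on the invariant region. This proves (b). ∎

It remains to prove lower bounds for all solutions, and to construct finite schedules whose solutions strictly exceed $\rho_*$. From here on, time means $t$.

## Appendix B. Asymptotic Analysis of a Training Block

### B.1 Primitive learning

We have

$$(\log h)'(r)=\frac{\beta}{(1+\frac2\pi\arcsin r)\sqrt{1-r^2}}.$$

This is at least $\beta/2$ on $[0,1)$, at most $\beta$ on $[0,1/2]$, and equal to $\beta(1+O(r))$ near zero. Consequently, for $r\ge0$,

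$$
\frac{h(r')}{h(r)}\ge e^{\beta(r'-r)/2}\ \ (r'\ge r),\qquad
h(r)\le e^{\beta r}\ \ (r\le\tfrac12),\qquad
h(r)\sim e^{\beta r}\ \ (r\le T^{-3/4}).\tag{5}
$$

By (2), the time to raise a primitive from $0$ to $p$ is

$$\int_0^p\frac{\beta\,dr}{h(r)(1-r^2-\gamma(r)r)}.\tag{6}$$

This is $1+o(1)$ when $p$ is bounded away from zero and $p\le1-T^{-1/2}$. Indeed, on $r\le1/2$ substitute $y=\beta r$ and use dominated convergence. The range $r>1/2$ contributes $O(T^{3/2}e^{-\beta/4})$.

Mastering a primitive thus costs $1+o(1)$. Raising one to a level $\xi=o(1)$, which we call *seeding*, costs at most $2\beta\xi$.

### B.2 Training on a fixed composition

Fix a context $U$. Introduce the clock $s$ by $ds=h(\rho)\,dt/\beta$, and denote its derivative by a prime. Then (3) becomes

$$
R_k'=U_kV_k(1-R_k^2)-\gamma V_k^2R_k,\qquad V_k'=\lambda(U_kR_k-\rho V_k),\tag{7}
$$

where $0\le\gamma=O(1/T)$. Put $q=(\sum_kU_k^2R_k^2)^{1/2}$, so that $\rho\le q$.

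**Lemma 6.** *Fix $\delta\in(0,1/10)$. Start (7) from any state in the invariant region with overlap $\rho_0$ and with $q=q_0\ge\mu$. The following hold for large $T$, uniformly in $K$ and $U$.*

*(a) Let $p\le(1-\delta)q_0$. The overlap reaches $p$ within time $O(e^{-\beta\rho_0}/q_0^2)+o(1)$ and never falls below $p$ afterwards. If $\min(\rho_0,T^{-3/4})=o(q_0)$, the time is at most*

$$(1+o(1))\frac{e^{-\beta\rho_0}}{\lambda q_0^2}+o(1).$$

*(b) Suppose that on a set $H$ we have $U_k^2\ge u>0$ and initially $R_k\ge\xi>0$. If $\mu\le p\le(1-\delta)\|U_H\|$, then the overlap reaches $p$ at a clock value*

$$s=O\big((1/p+p/u)\log(2/\xi)\big).$$

*Proof.* We first show that the term containing $\gamma$ causes little forgetting. Let $\Omega=T/\sqrt{\log T}$, and call $k$ *tame* if initially $V_k\le\Omega U_k$. The sum of $U_k^2$ over the other indices is at most $\Omega^{-2}=o(\mu^2)$.

Define $J$ by $J'=\lambda(1-\rho J)$ and $J(0)=0$. Since $(V_k-U_kJ)'\le-\lambda\rho(V_k-U_kJ)$, we have $V_k\le V_k(0)+U_kJ$. As long as $J\le\Omega$, every tame index therefore satisfies

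$$R_k'\ge U_kV_k(1-R_k^2-\kappa),\qquad\kappa=O(\Omega/T)=o(1).\tag{8}$$

A tame $R_k$ is thus nondecreasing whenever it is at most $1-\kappa$. It follows that $R_k\ge(1-\kappa)R_k(0)$, and hence $q\ge(1-o(1))q_0$.

By (7), $\rho'\ge\lambda(q^2-\rho^2)-\gamma\rho$. Since $\gamma\rho\le\gamma q=o(q^2)$, we obtain

$$\rho'\ge\lambda\big((1-o(1))\max(q,q_0)^2-\rho^2\big).\tag{9}$$

This gives $\rho\ge q_0/2$ for $s\ge1/(\lambda q_0)$. The equation for $J$ then gives $J\le2/q_0=o(\Omega)$ throughout. So $J$ never reaches $\Omega$, and (8) and (9) hold for all $s$.

(a) By (9), $\rho'\ge\lambda\delta q_0^2$ whenever $\rho\le p$. The overlap therefore cannot fall below $p$ once it is there. If $\rho_0<p$, then by (5) the time to reach $p$ is

$$\int_{\rho_0}^p\frac{\beta\,d\rho}{h(\rho)\rho'}\le\frac2{\lambda\delta q_0^2h(\rho_0)}.$$

This is $o(1)$ if $\rho_0>T^{-3/4}$. Otherwise $h(\rho_0)\sim e^{\beta\rho_0}$, which proves the first bound.

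If also $\rho_0=o(q_0)$, substitute $\rho=\rho_0+y/\beta$. For fixed $y$ we have $h(\rho)/h(\rho_0)\to e^y$ and, since $\beta q_0\to\infty$, also $\rho'\ge(1-o(1))\lambda q_0^2$. Dominated convergence gives the second bound.

(b) Consider the period before $\rho$ reaches $p$. Suppose a tame $k\in H$ has $R_k=r\le1-\delta/2$ at some moment. From then on $R_k\ge r$, so $V_k'\ge\lambda(U_kr-pV_k)$. After a clock interval $1/(\lambda p)$, we have $V_k\ge U_kr/(2p)$.

By (8), it follows that $R_k'\ge\delta ur/(8p)$ while $R_k\le1-\delta/2$. Hence $R_k$ reaches $\min(2r,1-\delta/2)$ within a clock interval $O(1/p+p/u)$.

After $O(\log(2/\xi))$ such intervals, all tame $k\in H$ have $R_k\ge1-\delta/2$, and they keep this property. Then $q\ge(1-\delta/2-o(1))\|U_H\|$, and (9) gives $\rho'\ge\lambda\delta p^2/2$. A further interval $O(1/p)$ suffices. ∎

Mastering gives $R_k=1-T^{-1/2}$ rather than $1$, but this does not affect Lemma 6(a). Splitting at $x=T^{-3/4}$ shows that, uniformly in $x\ge0$,

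$$e^{-\beta(1-T^{-1/2})x}\le(1+o(1))e^{-\beta x}+o(\mu^2).\tag{10}$$

We call a primitive *heavier* if its entry $V_k^*$ is larger, with ties broken in a fixed way.

**Lemma 7.** *Assume (A2) and fix $\theta>2$. Train on the target from a state with $q_0\ge\theta\mu$, in which $R_k\ge T^{-C-2}$ for the $m(q_*)$ heaviest primitives. Then $\tilde R$ exceeds $\rho_*$ within the time bound of Lemma 6(a) plus $o(m(\mu))$.*

*Proof.* Choose $\delta<1/10$ with $\theta'=(1-\delta)\theta>2$ and $(1-\delta)^2q_*>\rho_*$. Lemma 6(a) brings the overlap to $\theta'\mu$. From then on $h(\rho)\ge(1-o(1))T^{\theta'}$.

For $2\mu\le\bar p\le q_*$, take the $m(\bar p)$ heaviest primitives and discard those with $U_k^2<\delta\bar p^2/m(\bar p)$. The remaining set $H$ has $\|U_H\|\ge(1-\delta)\bar p$. By Lemma 6(b), the overlap reaches $(1-\delta)^2\bar p$ at

$$s=O\big(m(\bar p)\log T/\bar p\big).\tag{11}$$

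First take $\bar p=M\mu$ with $M=4C+8$. By (A2), (11) is $O(Tm(\mu))$. Since $dt=\beta\,ds/h(\rho)$, the additional time is $O(T^{2-\theta'}m(\mu))=o(m(\mu))$.

Apply Lemma 6(a) from the state now reached. It keeps $\rho\ge M\mu/2$, so $h(\rho)\ge T^{C+2}$ by (5). Finally take $\bar p=q_*$. By (A2), (11) is $O(T^Cm(\mu)\log T)$, and the remaining time is again $o(m(\mu))$. ∎

### B.3 Proof of Theorem 2

(a) Let $M=\max_kR_k$. Under any mixed control, $\beta\dot M\le h(M)\le e^{\beta M}$ almost everywhere while $M\le1/2$. Since $\tilde R\le M$, reaching $\rho_*$ takes time at least $1-e^{-\beta\min(\rho_*,1/2)}$.

(b) The pre-training stage is covered by (6). It leaves $q_0\to1$ and $\rho_0$ bounded away from zero, so Lemma 6(a) finishes in time $o(1)$.

In vanilla training, (7) gives $\|R\|\le\|V^*\|_\infty s$. Hence $\rho\le\|V^*\|_\infty\|R\|\le C^2s/K$. Integrating $dt=\beta\,ds/h(\rho)$ and using (5) gives the lower bound.

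(c) For uniform contexts, symmetry keeps $V$ constant and gives $R_k=\rho$. Equation (3) is then (2) slowed by a factor $K$, and (6) applies.

Otherwise $K\mu^2\to0$. Put $a_k=V_k^0V_k^*$ and $s_1=4\mu/\|a\|^2=O(\mu K)$. As long as $s\le s_1$ and all $V_k\le2V_k^0$, we have $R_k,\rho=O(\mu)$ and $|V_k'|=O(\mu K^{-1/2})$. Thus $|V_k-V_k^0|=O(\mu^2K)V_k^0=o(V_k^0)$, and these bounds persist up to $s_1$.

It follows that $R_k\sim a_ks$ and $\rho\sim\|a\|^2s$, uniformly on $(0,s_1]$. By dominated convergence, the elapsed time is

$$\int_0^{s_1}\frac{\beta\,ds}{h(\rho)}\sim\|a\|^{-2}=\Theta(K).$$

The threshold has not yet been reached. At $s_1$ we have $q\ge\rho\ge3\mu$ and every $R_k=\Theta(\mu)$. Condition (A2) holds for these contexts, so Lemma 7 bounds the remaining time by $O(T^{-3}\mu^{-2})+o(K)=o(K)$. ∎

## Appendix C. Optimal Basic Curricula

For $\theta\in[1,3]$, call $S$ *admissible* if $B(S)\ge\theta^2\mu^2$. Let $\Lambda_\theta$ be the minimum in (4) over admissible sets, so that $\Lambda=\Lambda_2$. In this appendix $U=V^*$.

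### C.1 Properties of the formula

**Lemma 8.** *Under (A2), for $1\le\theta<\theta'\le3$,*

$$\Lambda_\theta\le\Lambda_{\theta'}\le(1+O(\theta'-\theta))\Lambda_\theta+1.$$

*Proof.* The first inequality is clear. Let $S$ minimise $\Lambda_\theta$, and suppose it is not admissible for $\theta'$. Of the $m(5\mu)=O(|S|)$ heaviest primitives, those outside $S$ have total $B$ at least $16\mu^2$. Add to $S$ the heaviest fraction $(\theta'^2-\theta^2)/16$ of them, rounded up. The new set is admissible for $\theta'$, and the second term in (4) has not increased. ∎

**Lemma 9.** *Assume (A1) and $\Lambda_\theta\to\infty$. Fix $\delta\in(0,1/4)$. Let $G$ consist of the $n=\lceil\delta\Lambda_\theta\rceil$ heaviest primitives, and put $b=B(G)$. Then:*

1. *$b\to0$.*
2. *If $|S|\le2\Lambda_\theta$, then $B(S)=O(b)$ and $A(S)=O(\sqrt{bB(S)})=O(b)$.*
3. *If $k\notin G$, then $U_k$ and $V_k^0$ are $O(\sqrt{b/n})$.*

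*Proof.* Since $\Lambda_\theta\le K+1/\lambda$, we have $n\le K$. If $G$ is inadmissible, then $b<9\mu^2$. Otherwise $\Lambda_\theta\le n+1/(\lambda b)$, so $b=O(1/\Lambda_\theta)$. This proves 1.

Because $G$ is heaviest, $b\ge n/K$, and $U_k^2\le b/n$ outside $G$. Together with (A1), this proves 3.

For 2, both $B(S)$ and $|S|/K$ are at most $2b/\delta$. By (A1) and Cauchy–Schwarz, $A(S)\le C\sqrt{B(S)}\,\big(\sqrt{B(S)}+\sqrt{|S|/K}\big)$. ∎

### C.2 Upper bound

Fix $\theta\in(2,3]$ and an admissible $S$. Then $|S|\ge m(\mu)$. Use the following schedule.

1. Master $S$. This costs $(1+o(1))|S|$.
2. Seed the others among the $m(q_*)$ heaviest primitives to $\xi=T^{-C-2}$. By (A2), this costs $O(|S|/T)$.
3. Train on the target.

At the start of the last block,

$$q_0\ge(1-T^{-1/2})\sqrt{B(S)},\qquad(1-T^{-1/2})A(S)\le\rho_0\le A(S)+\xi.$$

By Lemma 7, applied with $(2+\theta)/2$, and by (10), the total time is at most

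$$(1+o(1))|S|+O\big(e^{-\beta A(S)}/B(S)\big).\tag{12}$$

If $\Lambda_\theta\to\infty$ and $S$ is a minimiser, Lemma 9 gives $\rho_0=o(q_0)$. The sharper bound of Lemma 6(a) then applies, and

$$\tau_{\rm basic}\le(1+o(1))\Lambda_\theta\tau_1.\tag{13}$$

### C.3 Lower bound

**Lemma 10.** *Assume (A1), fix $\theta\in(1,2)$, and suppose $\Lambda_\theta\to\infty$. Under any mixed control on the primitives and the target, the first time $t_*$ with $\tilde R\ge\rho_*$ satisfies $t_*\ge(1-o(1))\Lambda_\theta$.*

A curriculum might use the target to start a primitive and then finish that primitive cheaply on its own. The main work is to show that this saves only $o(\Lambda_\theta)$.

*Proof.* We may assume $t_*\le\Lambda_\theta$. Fix $L\ge1$, and take $\delta,G,n,b$ from Lemma 9. Implied constants may depend on $L$, $\delta$ and $\theta$.

*Accounting for progress.* Let $c_k(t)$ be the time spent on primitive $k$, and $c_0(t)$ the time spent on the target. Define $\sigma$ by $\sigma(0)=0$ and $d\sigma=h(\rho)\,dc_0$. Let $t_k$ be the first time that $\beta R_k=L$, and put

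$$\ell_k(t)=\int_0^{\min(t,t_k)}U_kV_k\,d\sigma.$$

For $t\le t_k$, equations (2), (3) and (5) give $d(\beta R_k)\le e^{\beta R_k}dc_k+d\ell_k$. Hence, for $t\le t_k$,

$$1-e^{-\beta R_k}\le c_k+\ell_k,\qquad\beta R_k\le e^Lc_k+\ell_k.\tag{14}$$

The context satisfies

$$dV_k=\frac\lambda\beta(U_kR_k-\rho V_k)\,d\sigma,\tag{15}$$

and therefore

$$
V_k\le V_k^0+\frac{\lambda U_k\sigma}\beta\ \text{ for all }t,\qquad
V_k\le V_k^0+\frac{\lambda LU_k\sigma}{\beta^2}\ \text{ for }t\le t_k.\tag{16}
$$

*Choosing a set.* Order the primitives outside $G$ by $t_k$, breaking ties arbitrarily. Write $t_{(1)}\le t_{(2)}\le\cdots$ for these times. Let $S_j$ consist of $G$ and the first $j$ of them. Lemma 9 implies $K>2\Lambda_\theta$.

If $|S_j|\le2\Lambda_\theta$ and $t\le t_{(j+1)}$, then

$$\rho\le\sqrt{B(S_j)}+L/\beta=o(1).\tag{17}$$

In particular $t_{(j+1)}<t_*$. From now on, $j\ge0$ is the least index for which one of the following holds:

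- **(I)** $|S_j|\ge\Lambda_\theta$.
- **(II)** $S_j$ is admissible and $\sigma(t_{(j+1)})\ge L/(\lambda B(S_j))$.

Then $|S_j|\le\Lambda_\theta+1$.

*Time spent on primitives.* We claim that

$$\sum_{k\ge1}c_k(t_*)\ge(1-e^{-L})(j-1)-o(\Lambda_\theta).\tag{18}$$

Assume $j\ge2$, and put $S=S_{j-1}$ and $\hat\sigma=\sigma(t_{(j)})$. By (14), it suffices to show that $D=\sum_{k\in S\setminus G}\ell_k(t_k)$ is $o(\Lambda_\theta)$.

Suppose first that $S$ is admissible. Minimality of $j$ gives $\hat\sigma<L/(\lambda B(S))$. By (16),

$$D\le A(S)\hat\sigma+\frac{\lambda LB(S)\hat\sigma^2}{\beta^2}=O(1).$$

Here we used $A(S)=O(b)$, $B(S)\ge b$ and $\beta^2B(S)\ge\log^2T$.

Suppose next that $S$ is inadmissible, so that $b\le B(S)=O(\mu^2)$. By Lemma 9, a minimiser of $\Lambda_\theta$ has $A$ and $B$ both $O(\mu^2)$. Since $\beta\mu^2\to0$, its second term in (4) shows that

$$\mu^{-2}=O(\Lambda_\theta).\tag{19}$$

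By (17) and (5), $h(\rho)\le e^LT^\theta$ up to time $t_{(j)}$. Thus $\hat\sigma\le e^LT^\theta\Lambda_\theta$.

Times with $\beta\rho\le1$ contribute at most $e\Lambda_\theta$ to $\sigma$, and so at most $e\Lambda_\theta\sqrt{B(S)}$ to $D$. At all other times $V_k\le\beta\rho V_k$. Integrating (15) gives

$$\int_0^{t_k}\beta\rho V_k\,d\sigma\le LU_k\hat\sigma+\beta^2V_k^0/\lambda.$$

Multiply by $U_k$ and sum over $k\in S\setminus G$. The two contributions together give

$$
D\le e\Lambda_\theta\sqrt{B(S)}+LB(S)\hat\sigma+\frac{\beta^2A(S)}\lambda
=O(\mu\Lambda_\theta)+O(\mu^2T^\theta\Lambda_\theta)+O(\log^2T).
$$

This is $o(\Lambda_\theta)$, by $\theta<2$ and (19). The claim follows.

*Time spent on the target.* Suppose (II) holds. Now write $S=S_j$, $A=A(S)$ and $B=B(S)\ge b$. Consider the period until $\sigma$ first reaches $L/(\lambda B)$. It ends no later than $t_{(j+1)}$.

For $k\notin S$, (16) and admissibility give $V_k\le V_k^0+U_k$ for large $T$. Lemma 9 then gives $U_kV_k=O(b/n)$, and so $\ell_k=O(1/n)$. Using (14) and $\sum_kU_kV_k\le1$,

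$$\beta\sum_{k\notin S}U_kV_kR_k\le O(b/n)\sum_{k\ge1}c_k+O(1/n)=O(b)+O(1/n)=o(1).$$

For $k\in S$, use $R_k\le1$ and the first bound in (16). Together these give

$$\beta\rho\le\beta A+\lambda B\sigma+o(1).$$

By (17) and (5), $dc_0\ge e^{-\beta\rho}d\sigma$ during this period. Integration yields

$$c_0(t_*)\ge(1-e^{-L}-o(1))\frac{e^{-\beta A}}{\lambda B}.\tag{20}$$

*Adding the costs.* In case (I), use (18). In case (II), add (18) and (20) and use the admissibility of $S_j$. Since $j-1=|S_j|-n-1$, both cases give

$$t_*\ge(1-e^{-L})(1-\delta)\Lambda_\theta-o(\Lambda_\theta).$$

Let $T\to\infty$, and then let $L\to\infty$ and $\delta\to0$. ∎

### C.4 Proofs of Theorem 3 and Corollary 4

**Theorem 3.** By Lemma 8, all $\Lambda_\theta$ with $\theta\in[1,3]$ have the same order. If they diverge, combine (13) with Lemma 10, and let $\theta\to2$ from both sides using Lemma 8. This proves (a).

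Along any subsequence on which $\Lambda$ is bounded, (12) and Theorem 2(a) give $\tau_{\rm basic}=\Theta(\tau_1)$. With (a), this proves $\tau_{\rm basic}=\Theta(\Lambda\tau_1)$.

For (b), take $S=\{k\}$ with $V_k^0V_k^*\ge3\mu$. Then $B(S)\ge9\mu^2$ and $e^{-\beta A(S)}/B(S)\le T^{-3}\mu^{-2}\to0$. So $\Lambda\to1$, and (12) matches Theorem 2(a). ∎

**Corollary 4.** The vanilla time is given by Theorem 2(c), and the first regime by Theorem 3(b). For uniform contexts,

$$\Lambda=\min\Big\{m+\frac K{\lambda m}e^{-\beta m/K}:\ m\in\mathbb N,\ 4\mu^2K\le m\le K\Big\}.$$

In the second regime, put $m=y\mu K$. The constraints are slack and rounding is negligible. For fixed $y>0$, the two terms are $T^{\alpha-1+o(1)}$ and $T^{1-y+o(1)}$. The second is negligible if $y>2-\alpha$, and much larger than $\mu K$ if $y<2-\alpha$. Since it decreases in $m$, we get $\Lambda\sim(2-\alpha)\mu K$.

In the third regime, $m=\lceil\sqrt{K/\lambda}\rceil$ is feasible. A minimiser is therefore $O(\sqrt K)$, and its exponential factor tends to $1$. Hence $\Lambda\sim2\sqrt{K/\lambda}$.

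In the fourth regime, the second term is at most $1/(4\lambda\mu^2)=o(\mu^2K)$, so $\Lambda\sim4\mu^2K$.

Now apply Theorem 3(a) with $\mu\sim\pi\log T/(2T)$. The bound on the speed-up follows from $\tau_{\rm basic}=\Theta(\Lambda\tau_1)$ and $\Lambda\ge4\mu^2K$. ∎

## Appendix D. Optimal General Curricula

### D.1 Upper bound in Theorem 5

Choose $\delta<1/10$ with $1-2\delta>\rho_*$ and $2P(1-4\delta)>2-\varepsilon/2$. Let $S$ attain $\Gamma$, and master it at cost $|S|+o(1)$.

Next train on $U^{(0)}=V_S^0/\|V_S^0\|$, extended by zeros. If $V_S^0=0$, take any context supported on $S$. This block starts with $q_0=1-T^{-1/2}$ and $\rho_0=q_0\|V_S^0\|$. By Lemma 6(a) and (10), its overlap reaches $1-2\delta$ within time $e^{-\beta\|V_S^0\|}/\lambda+o(1)$. The total so far is at most $\Gamma+o(1)$.

Divide the great-circle arc from $U^{(0)}$ to $V^*$ into $\lceil2/\delta\rceil$ equal parts. The division points are contexts, and consecutive ones are at distance at most $\delta$. For each successive context $U$, ending with $V^*$, do the following.

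1. Seed every primitive below $\xi=1/(KT^2)$ up to $\xi$. This costs $O(1/T)$ and lowers no overlap.
2. Train on $U$ until its overlap is at least $1-2\delta$.

Changing the teacher context by $\delta$ changes the overlap by at most $\delta$. Step 2 therefore starts with $q_0\ge\rho_0\ge1-3\delta$. By Lemma 6(a), the overlap stays at least $1-4\delta$.

The set $H=\{k:U_k^2\ge\delta/K\}$ has $\|U_H\|\ge1-\delta$. By Lemma 6(b), step 2 ends at $s=O(K\log(KT))=O(KT)$. Its duration is at most

$$\frac{\beta s}{h(1-4\delta)}=O\left(\frac{T^2(2-\varepsilon)^T}{(2-\varepsilon/2)^{T-1}}\right)=o(1).$$

The number of contexts is bounded, so $\tilde R$ exceeds $\rho_*$ by time $\Gamma+o(1)$. ∎

### D.2 Lower bound in Theorem 5

If $\|V^0\|_\infty\ge T^{-1/2}$, then $\Gamma=1+o(1)$ and Theorem 2(a) applies. Assume otherwise, and consider a solution that first reaches $\rho_*$ at a time $t_*\le\Gamma$. Fix $L>1+1/\lambda$.

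Use the quantities $c_k,t_k,\ell_k,\sigma$ of Appendix C.3. Now $c_0$ counts all compositional training, and integrals against $d\sigma$ also average over the contexts presented. Inequalities (14) still hold.

The vector $(U_kR_k-\rho V_k)_k$ is the projection of $(U_kR_k)_k$ orthogonally to $V$, so its norm is at most $1$. Hence

$$\|V-V^0\|\le\lambda\sigma/\beta.\tag{21}$$

Let $\hat t$ be the earlier of $t_*$ and the first time that $\sigma=L$. Let $S=\{k:t_k\le\hat t\}$. Up to time $\hat t$, (21) gives $\|V\|_\infty=o(1)$, and so $\|\ell\|\le L\sup\|V\|_\infty=o(1)$.

By (14), every $k\in S$ has $c_k(t_*)\ge1-e^{-L}-o(1)$. In particular $|S|=O(1)$. Also by (14), $\beta\|R_{S^c}\|\le e^Lt_*+o(1)=O(1)$ up to time $\hat t$.

During this period, the overlap with any context satisfies

$$
\beta\rho\le\beta\|V_S\|+\|V\|_\infty\,\beta\|R_{S^c}\|
\le\beta\|V_S^0\|+\lambda\sigma+o(1).\tag{22}
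$$

Since $\|V_S^0\|=O(T^{-1/2})$, all overlaps are $o(1)$. Thus $\hat t<t_*$ and $\sigma(\hat t)=L$.

If $S$ were empty, the first inequality in (22) would give $h(\rho)=1+o(1)$. Then $t_*\ge L-o(1)>\Gamma$, a contradiction. So $S$ is nonempty. Integrating (22) as in (20), and adding the time spent on primitives, gives

$$t_*\ge(1-e^{-L})|S|+(1-e^{-\lambda L})\frac{e^{-\beta\|V_S^0\|}}\lambda-o(1).$$

Letting $T\to\infty$ and then $L\to\infty$ proves $t_*\ge(1-o(1))\Gamma$. ∎

### D.3 The largest possible speed-up

Under any mixed control, (2) and (3) give

$$\frac d{dt}\|R\|^2\le\frac{2h(1)}\beta=\frac{2^T}\beta.$$

For a uniform target, $\tilde R\le\|R\|/\sqrt K$. Therefore $\tau_{\rm all}\ge\rho_*^2K\beta2^{-T}\tau_1$ for every $K$.

If $V^0$ is also uniform, Theorem 2(c) gives $\tau_{\rm vanilla}/\tau_{\rm all}=O(2^T/T)$. The same lower bound shows that Theorem 5 cannot be extended to $K=2^T$. ∎
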